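\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\si}{\sigma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\dn}{^{\downarrow}}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\cl}{cl}
\theoremstyle{definition}
\newtheorem{df}{Definition}
\newenvironment{res}[1]{\par\medskip\noindent\textbf{#1}\ \itshape}{\par\medskip}
\newcommand{\ax}[2]{\par\medskip\noindent #1. \textbf{#2}}

\begin{document}

\title{The core without non-levelness: three axioms suffice when there are two spare players}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the class of all games with non-transferable utility whose individually rational pay-off sets are bounded. With infinitely many potential players, the core is the only solution on this class that is Pareto optimal, strong secession consistent and non-empty on games balanced in the sense of Scarf. This one existence requirement replaces the converse consistency, continuity, antimonotonicity and non-emptiness axioms of Bhattacharya (2022). We also extend the Davis--Maschler reduced game to games with level boundaries, and obtain a second three-axiom characterization, in the form of Peleg's theorem but without non-levelness. In both results the axioms determine the solution of every game that leaves out two potential players, and one is not enough. For finite sets of potential players we give versions that use converse consistency.
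\end{abstract}

\noindent JEL Classification No.: C71.

\newpage

\section{Introduction}

The classical axiomatization of the core of games with non-transferable utility (NTU games) is due to Peleg (1985). With infinitely many potential players, it needs only three axioms: non-emptiness, individual rationality, and consistency with respect to the reduced game of Davis and Maschler (1965). Tadenuma (1992) proved its counterpart for the reduced game of Moulin (1985). Both theorems concern non-levelled games with a non-empty core. Later work admits games with an empty core but retains non-levelness (Hwang and Sudh\"olter, 2001; Hwang, 2013; Arribillaga, 2016). That condition excludes, among others, all games generated by finitely many outcomes, such as hedonic and matching games.

Without non-levelness, Keiding (1986) gave an axiomatization based on antimonotonicity, and Gonzalez and Lardon (2018) gave one for games in effectiveness form that uses Maskin invariance. The work closest to ours is Bhattacharya (2022), whose domain we adopt. His two main theorems both assume Pareto optimality and ``strong secession consistency''.\footnote{Bhattacharya traces this property, and the method of his first theorem, to a working paper of Nagahisa and Yamato (1992), which we know through his account. See also Llerena and Rafels (2007).} These two axioms place a solution inside the core. To obtain the whole core, his first theorem adds converse consistency and non-emptiness for one-player games. His second adds antimonotonicity, a continuity axiom and a conditional non-emptiness axiom.

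We show that, with infinitely many potential players, all of these additional axioms can be replaced by one: {\em the solution is non-empty on games that are balanced in the sense of Scarf (1967)}. This axiom does not mention the core, does not compare different games, and does not ask for any particular pay-off vector to be chosen. It is strictly weaker than non-emptiness on all games with a non-empty core, since for NTU games balancedness is only a sufficient condition. Nevertheless it determines the solution on unbalanced games too. Put differently, every consistent proper refinement of the core is empty on some balanced game.

We also remove the obstacle that has kept Davis--Maschler consistency out of this domain. We define a reduced game that equals the Davis--Maschler one on every non-levelled game, and for which the core is consistent and bilaterally conversely consistent on the whole class. Individual rationality, this consistency and non-emptiness on balanced games again characterize the core when there are infinitely many potential players. Under a slightly stronger boundedness condition, the same holds for an extension of Moulin's reduced game.

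The idea of adding players so that a given core vector becomes the only one is Peleg's. The new step is to do this with a {\em balanced} game. Balancedness forces many vectors into the feasible set of the grand coalition, and all but one of them must be blocked. Our construction uses two additional players, and we prove that one does not suffice. Bhattacharya's theorems also allow a finite set of potential players. In that case we need his converse consistency only for the two largest sizes of games.

Section 2 fixes the notation and Section 3 introduces the axioms. Section 4 contains the main results and shows that they are sharp. Section 5 treats related consistency properties, and Section 6 explains why games with level boundaries are essential to our result.

\section{Preliminary definitions and notation}

The set $U$ of potential players is finite or infinite. The symbol $\subset$ denotes proper inclusion, and coalitions are non-empty. We write $a\gg a'$ if $a$ exceeds $a'$ in every coordinate, $\one$ for a vector of ones, $t^+$ for $\max\{t,0\}$, and $a\dn$ for $\{y: y\le a\}$.

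A set $A\subseteq\R^S$ is {\em comprehensive} if $a\dn\subseteq A$ for all $a\in A$. In that case $y\in\intr A$ if and only if $a\gg y$ for some $a\in A$. Hence, among comprehensive sets, the interior of a finite union is the union of the interiors, a closed set is the closure of its interior, and an open set is the interior of its closure. We use these facts freely.

\begin{df}
A {\bf game} $(N,V)$ consists of a finite non-empty $N\subseteq U$ and, for each coalition $S\subseteq N$, a non-empty, closed and comprehensive set $V(S)\subset\R^S$. We put $b_i=\max V(\{i\})$.
\end{df}

We denote by $\Gamma$ the class of games satisfying the first of the following conditions. The second is not assumed.

\medskip
\noindent{\bf C1} (Boundedness): for each coalition $S$, the set $\{y\in V(S): y\ge b_S\}$ is bounded.

\medskip
\noindent{\bf C2} (Non-levelness): if $y\in V(S)$, $y'\le y$ and $y'\ne y$, then $y'\in\intr V(S)$.
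\medskip

A coalition $S$ {\em blocks} $x\in\R^N$ if $x_S\in\intr V(S)$.

\begin{df}
The {\bf core} $C(N,V)$ is the set of vectors in $V(N)$ that no coalition blocks. A {\bf solution} on a class of games assigns to each $(N,V)$ in the class a possibly empty set $\si(N,V)\subseteq V(N)$.
\end{df}

Let $X(N,V)=V(N)\setminus\intr V(N)$ and $I(N,V)=\{x\in V(N): x\ge b\}$. A vector $x\in V(N)$ is {\em strongly efficient} if $y\in V(N)$ and $y\ge x$ imply $y=x$. The set of strongly efficient core vectors is $C^e(N,V)$. Under C2 it equals the core.

\begin{df}
A family $\B$ of coalitions in $N$ is {\bf balanced} if there are weights $\lambda_S>0$, $S\in\B$, with $\sum_{S\in\B:\, i\in S}\lambda_S=1$ for all $i\in N$. The game $(N,V)$ is {\bf balanced} if $y\in V(N)$ whenever $y_S\in V(S)$ for all $S$ in some balanced family. It is {\bf totally balanced} if its restriction to every coalition is balanced.
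\end{df}

We use the theorem of Scarf (1967): {\em every balanced game in $\Gamma$ has a non-empty core}. We also need an elementary fact.

\begin{res}{Observation 1}
Let $(N,V)\in\Gamma$, and suppose no proper coalition blocks $u\in V(N)$. Then some $u'\in C^e(N,V)$ satisfies $u'\ge u$. If $u\notin C(N,V)$, one can take $u'\gg u$.
\end{res}

\begin{proof}
The set $\{y\in V(N): y\ge u\}$ is compact by C1, and a maximizer of $\sum_i y_i$ on it lies in $C^e(N,V)$. If $u\notin C(N,V)$, then $N$ blocks $u$, and we first replace $u$ by some $w\in V(N)$ with $w\gg u$.
\end{proof}

\section{The main axioms}

Let $\si$ be a solution on $\Gamma$. Unless we say otherwise, each axiom is required for all $(N,V)\in\Gamma$.

\ax{1}{Pareto Optimality} (PO): $\si(N,V)\subseteq X(N,V)$.

\ax{2}{Individual Rationality} (IR): $\si(N,V)\subseteq I(N,V)$.

\ax{3}{Non-emptiness for Balanced Games} (NEB): if $(N,V)$ is balanced, then $\si(N,V)\neq\emptyset$.

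\medskip
The next definition and the two axioms after it are taken from Bhattacharya (2022).

\begin{df}
Let $x\in V(N)$ and let $S\subset N$ be a coalition. The {\bf strong secession reduced game} $(S,V^x_S)$ has $V^x_S(T)=V(T)$ for $T\subset S$, and
\[
V^x_S(S)=\begin{cases}V(S)&\text{if }x_S\in V(S),\\ x_S\dn&\text{otherwise.}\end{cases}
\]
\end{df}

\ax{4}{Strong Secession Consistency} (SSC): if $x\in\si(N,V)$, then $x_S\in\si(S,V^x_S)$ for every coalition $S\subset N$.

\ax{5}{Converse Strong Secession Consistency} (CSSC): if $|N|\ge2$, $x\in X(N,V)$ and $x_S\in\si(S,V^x_S)$ for every coalition $S\subset N$, then $x\in\si(N,V)$.

\medskip
In the presence of PO, the axiom NEB is weaker than the pair of axioms it replaces in Bhattacharya's first theorem. By his Lemma 1.2, a solution satisfying PO, CSSC and non-emptiness for one-player games contains the core, so it satisfies NEB. The converse fails if $|U|\ge2$. Selecting one vector from each non-empty core satisfies PO and NEB, but violates CSSC on two-player games.

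We now turn to reductions in which the remaining players may hire those who have left. For $x\in V(N)$, a coalition $T$, and a possibly empty $Q\subseteq N\setminus T$, put
\begin{align*}
E^x(T,Q)&=\{y\in\R^T:(y,x_Q)\in V(T\cup Q)\},\\
H^x(T,Q)&=\cl\{y\in\R^T:(y,x_Q)\in\intr V(T\cup Q)\}.
\end{align*}
The first set is what $T$ can attain by paying $x_Q$ to the members of $Q$. The second is, up to closure, what it can attain by paying each of them strictly more. We have $H^x(T,Q)\subseteq E^x(T,Q)$, $H^x(T,\emptyset)=V(T)$, and
\begin{equation}\label{eq:int}
y\in\intr H^x(T,Q)\iff (y,x_Q)\in\intr V(T\cup Q).
\end{equation}

The {\em Davis--Maschler reduced game} on $S$ gives $\bigcup_{Q\subseteq N\setminus S}E^x(T,Q)$ to each coalition $T\subset S$, and $E^x(S,N\setminus S)$ to $S$. We modify it as follows.

\begin{df}
Let $x\in V(N)$ and let $S\subset N$ be a coalition. The {\bf max reduced game} $(S,\hat V^x_S)$ is given by
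\begin{align*}
\hat V^x_S(T)&=\bigcup_{Q\subseteq N\setminus S}H^x(T,Q)\qquad\text{for }T\subset S,\\
\hat V^x_S(S)&=\begin{cases}H^x(S,N\setminus S)&\text{if }x_S\in H^x(S,N\setminus S),\\ V^x_S(S)&\text{otherwise.}\end{cases}
\end{align*}
\end{df}

So departed players join a new arrangement only if they gain, just as in the definition of blocking. If $S$ cannot come arbitrarily close to $x_S$ on those terms, it is left with its secession possibilities. Section 5 shows what happens when these modifications are omitted.

\begin{res}{Observation 2}
Let $(N,V)\in\Gamma$ and $x\in V(N)$.\\
(i) If $(N,V)$ satisfies C2, the max reduced game is the Davis--Maschler reduced game.\\
(ii) If $x\in I(N,V)$, the max reduced game belongs to $\Gamma$.
\end{res}

\begin{proof}
(i) If $y\in E^x(T,Q)$, then C2 gives $(y-\epsilon\one,x_Q)\in\intr V(T\cup Q)$ for all $\epsilon>0$. So $H^x(T,Q)=E^x(T,Q)$. Moreover $x_S\in E^x(S,N\setminus S)$.

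(ii) Each $\hat V^x_S(T)$ is non-empty, closed and comprehensive. Since $x\ge b$, C1 shows that its part above $b_T$ is bounded. In particular it is a proper subset of $\R^T$. If $|S|\ge2$, then $\max\hat V^x_S(\{i\})\ge b_i$ for $i\in S$, and C1 follows. If $|S|=1$, C1 is trivial.
\end{proof}

\ax{6}{Max Consistency} (MC): if $x\in\si(N,V)$, then $(S,\hat V^x_S)\in\Gamma$ and $x_S\in\si(S,\hat V^x_S)$ for every coalition $S\subset N$.

\ax{7}{Converse Max Consistency} (CMC): if $|N|\ge3$, $x\in X(N,V)$, and $(S,\hat V^x_S)\in\Gamma$ and $x_S\in\si(S,\hat V^x_S)$ for every coalition $S\subset N$, then $x\in\si(N,V)$.

\medskip
{\em Bilateral MC} is the weakening of MC to coalitions with $|S|\le2$. {\em Bilateral CMC} is the strengthening of CMC in which the hypothesis is checked only for $|S|=2$.

\section{The main characterization results}

\begin{res}{Theorem 1}
Suppose a solution $\si$ on $\Gamma$ satisfies either\\
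(i) PO, SSC and NEB, or\\
(ii) IR, MC and NEB.\\
Then $\si(N,V)=C(N,V)$ for every $(N,V)\in\Gamma$ with $|U\setminus N|\ge2$. If $U$ is infinite, each list characterizes the core on $\Gamma$, and the three axioms in each list are independent.
\end{res}

The proof rests on three lemmas. The first two adapt arguments of Peleg (1985) and Bhattacharya (2022). The third is the main step.

\begin{res}{Lemma 1.1}
The core satisfies Axioms 1--7 and bilateral CMC.
\end{res}

\begin{proof}
PO and IR are immediate, and NEB is Scarf's theorem.

Let $x\in C(N,V)$. Both reduced games on $S$ lie in $\Gamma$, and $x_S$ is feasible in them. The set that either assigns to $T\subseteq S$ is $x_T\dn$ or a finite union of sets $H^x(T,Q)$. By \eqref{eq:int}, $x_T$ is not in its interior. This gives SSC and MC.

Now suppose that $R\subset N$ blocks $x\in V(N)$. Then $V^x_R(R)=V(R)$, so $x_R\notin C(R,V^x_R)$. This gives CSSC. If $|N|\ge3$, choose $i\in R$ and $j\in N\setminus R$. Taking $Q=R\setminus\{i\}$ in \eqref{eq:int}, we get
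\begin{equation}\label{eq:pair}
x_i\in\intr\hat V^x_{\{i,j\}}(\{i\}).
\end{equation}
So $x_{\{i,j\}}$ is not in the core of the max reduced game. This gives bilateral CMC, and hence CMC.
\end{proof}

\begin{res}{Lemma 1.2}
Suppose $\si$ satisfies PO and SSC, or satisfies bilateral MC together with IR for games with at most two players. Then $\si(N,V)\subseteq C(N,V)$ for all $(N,V)\in\Gamma$.
\end{res}

\begin{proof}
Suppose $R$ blocks $x\in\si(N,V)$. In the first case PO gives $R\ne N$. Then $x_R\in\si(R,V^x_R)$ and $V^x_R(R)=V(R)$, contrary to PO.

In the second case IR excludes $|N|=1$. If $R=N$, then \eqref{eq:int} gives $x_i\in\intr\hat V^x_{\{i\}}(\{i\})$ for any $i\in N$, contrary to IR in that reduced game. If $R\subset N$ and $|N|=2$, IR fails in $(N,V)$. If $R\subset N$ and $|N|\ge3$, IR fails in the reduced game in \eqref{eq:pair}.
\end{proof}

\begin{res}{Lemma 1.3}
Let $(N,V)\in\Gamma$ with $n=|N|\ge2$, and let $x\in C(N,V)$. Let $k,l\in U\setminus N$ be distinct, and put $M=N\cup\{k,l\}$ and $z=(x,0,0)$. There is a balanced game $(M,W)\in\Gamma$ such that:\\
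(a) $W(T)=V(T)$ for every coalition $T\subseteq N$;\\
(b) $C(M,W)=\{z\}$, and every other vector of $W(M)$ is blocked by a proper coalition of $M$;\\
(c) in $(M,W)$ we have $H^z(T,Q)=\emptyset$ for all coalitions $T\subseteq N$ and $Q\subseteq\{k,l\}$ with $(T,Q)\ne(N,\{l\})$.
\end{res}

\begin{proof}
{\em Construction.} Define $W$ on the subsets of $N$ by (a). Put $\beta_i=b_i$ for $i\in N$ and $\beta_l=0$, and let
\[
W(\{l\})=(-\infty,0],\qquad
W(N\cup\{l\})=\Big\{y: y_l+\sum_{i\in N}(y_i-x_i)\le0\Big\}.
\]
Each set $W(R)$ defined so far has a bounded part above $\beta_R$. Hence there is $D>0$ such that, for each of these coalitions $R$,
\begin{equation}\label{eq:D}
y\in W(R),\ y\ge\beta_R,\ i\in R\cap N\quad\Longrightarrow\quad y_i-x_i\le D.
\end{equation}
Put $\beta_k=-nD$. For $j\in N$ write $K_j=(N\setminus\{j\})\cup\{k\}$, and let
\[
W(\{k\})=(-\infty,\beta_k],\qquad
W(K_j)=\Big\{y: y_k+\sum_{i\in N\setminus\{j\}}(y_i-x_i)^+\le0\Big\}.
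\]
Call each remaining coalition $R\subset M$ {\em idle}, and set $W(R)=(\beta_R-\one)\dn$. Finally, let
\[
W(M)=\bigcup_{\B}\{y\in\R^M: y_R\in W(R)\text{ for all }R\in\B\},
\]
where $\B$ runs over the finitely many balanced families of proper coalitions of $M$.

All these sets are non-empty, closed and comprehensive. For $R\subset M$ the part of $W(R)$ above $\beta_R$ is bounded. The same follows for $W(M)$, because a balanced family covers every player. So $(M,W)\in\Gamma$, and it is balanced by construction.

\medskip
{\em Proof of (c).} If $k\in R\subseteq M$, then $y_k\le0$ throughout $W(R)$. If $l\in R$, $k\notin R$ and $R\ne N\cup\{l\}$, then $y_l\le0$ throughout $W(R)$. These inequalities are strict in the interior, which gives (c).

\medskip
{\em The vector $z$ is in the core.} None of the coalitions just considered blocks $z$. Neither does $N\cup\{l\}$, by its definition, nor any subset of $N$, since $x\in C(N,V)$. The family consisting of $N$, $\{l\}$ and all the $K_j$ is balanced: give weight $1$ to $\{l\}$ and weight $1/n$ to the others. As $z_R\in W(R)$ for each member $R$, we get $z\in W(M)$.

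\medskip
{\em Uniqueness.} Suppose no proper coalition blocks $u\in W(M)$. Then $u\ge\beta$. Choose a balanced family $\B$ of proper coalitions, with weights $\lambda_R>0$, such that $u_R\in W(R)$ for all $R\in\B$. No member of $\B$ is idle. Put
\[
a_i=(u_i-x_i)^+\quad(i\in N),\qquad m=\max_{i\in N}a_i,\qquad s=\sum_{i\in N}a_i,
\]
and let $A=\{i\in N: a_i=m\}$. Since $K_j$ does not block $u$, we have $u_k\ge a_j-s$ for every $j$. If $K_j\in\B$, then also $u_k\le a_j-s$. Therefore
\begin{equation}\label{eq:k}
u_k\ge m-s\ge-(n-1)m,\qquad\text{and}\qquad K_j\in\B\ \Longrightarrow\ j\in A.
\end{equation}

Suppose first that $m>0$. The members of $\B$ containing $k$ have total weight one, and by \eqref{eq:k} each contains at most $|A|-1$ players of $A$. Since $\sum_{R\in\B}\lambda_R|R\cap A|=|A|$, some $R^*\in\B$ meets $A$ and does not contain $k$. Thus $R^*\subseteq N$ or $R^*=N\cup\{l\}$, and \eqref{eq:D} gives $m\le D$. By \eqref{eq:k}, $u_k>\beta_k$, so $\{k\}\notin\B$.

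Every member of $\B$ containing $k$ is therefore some $K_j$ with $j\in A$, and so contains $N\setminus A$. These members already give weight one to each player of $N\setminus A$. Hence $R^*\cap N\subseteq A$. If $R^*\subseteq N$, then $u_{R^*}\in V(R^*)$ and $u_{R^*}\gg x_{R^*}$, contrary to $x\in C(N,V)$. If $R^*=N\cup\{l\}$, then $A=N$ and $u_l+nm\le0$, contrary to $u_l\ge0$.

Thus $m=0$, that is, $u_N\le x$. By \eqref{eq:k}, $u_k\ge0$. So $\{k\}\notin\B$, some $K_j$ belongs to $\B$, and $u_k=0$.

If $u_l>0$, the only member of $\B$ containing $l$ is $N\cup\{l\}$, which then has weight one. Since $n\ge2$, the coalition $K_j$ contains a player of $N$, and this player has total weight greater than one. This is impossible, so $u_l=0$. Finally, $N\cup\{l\}$ does not block $u$, so $\sum_{i\in N}(u_i-x_i)\ge0$. Together with $u_N\le x$, this gives $u=z$.
\end{proof}

\begin{proof}[Proof of Theorem 1]
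By Lemma 1.2, $\si$ is contained in the core. A one-player game is balanced and has one core vector, so NEB gives equality for such games.

Let $|N|\ge2$, $|U\setminus N|\ge2$ and $x\in C(N,V)$. Take $(M,W)$ and $z$ from Lemma 1.3. By NEB and (b), $\si(M,W)=\{z\}$. By (a), and since $x\in V(N)$, we have $W^z_N=V$. By (c), we also have $\hat W^z_N=V$. Either consistency axiom now gives $x\in\si(N,V)$. For infinite $U$, the characterizations follow from this and Lemma 1.1.

It remains to prove independence. The empty solution violates only NEB in each list. The solution equal to $V(N)$ on one-player games and to the core elsewhere violates only PO in (i), and only IR in (ii). The solution $X\cap I$ satisfies PO, IR and NEB. It differs from the core on some three-player games, so by the first part it violates both SSC and MC.
\end{proof}

When $U$ is finite, converse consistency handles the games that leave out fewer than two players. With the max reduced game, the other axioms are then needed only for small games or small coalitions.

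\begin{res}{Theorem 2}
(i) Let $U$ be finite. The core is the only solution on $\Gamma$ satisfying PO, SSC, NEB, and CSSC for games with at least $|U|-1$ players.\\
(ii) Let $U$ be finite or infinite, with $|U|\ge4$. The core is the only solution on $\Gamma$ satisfying IR for games with at most two players, NEB for games with at most four players, bilateral MC and CMC. These four axioms are independent.
\end{res}

\begin{proof}
The core satisfies the axioms by Lemma 1.1. Conversely, in both parts Lemma 1.2 shows that $\si$ is contained in the core, and NEB gives equality for one-player games.

(i) Theorem 1 gives equality when $|N|\le|U|-2$. For the remaining games we use induction on $|N|$. If $x\in C(N,V)$, then $x_S\in C(S,V^x_S)=\si(S,V^x_S)$ for every coalition $S\subset N$, and CSSC gives $x\in\si(N,V)$.

(ii) For $|N|=2$, the proof of Theorem 1 uses NEB on a four-player game and a reduction to two players. So equality holds for two-player games. The induction in (i), with max reduced games and CMC, gives it for $|N|\ge3$.

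The three solutions used for independence in Theorem 1 satisfy CMC. They show that none of the first three axioms can be dropped. For the fourth, define a game on $\{1,2,3\}$ by
\begin{equation}\label{eq:ex}
V^\circ(\{1,2\})=(1,-1)\dn,\qquad V^\circ(S)=0_S\dn\quad\text{for all other }S.
\end{equation}
Its core is $\{0\}$. It is not balanced, because $(1,-1,0)$ is infeasible. Consider the solution that is empty on unbalanced games with at least three players and equals the core elsewhere. It satisfies the first three axioms and differs from the core at $V^\circ$.
\end{proof}

The next theorem shows that the numbers of players in Theorems 1 and 2(ii) are the best possible, and that the natural further weakening of NEB fails.

\begin{res}{Theorem 3}
(i) Let $N\subseteq U$ be finite, with $|N|\ge2$ and $|U\setminus N|\le1$. For each list of axioms in Theorem 1, some solution satisfies the list and differs from the core on a game with player set $N$.\\
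(ii) The characterization in Theorem 2(ii) fails if $|U|$ is $2$ or $3$.\\
(iii) For infinite $U$, both characterizations in Theorem 1 fail if non-emptiness is required only for totally balanced games.
\end{res}

\begin{proof}
(i) Fix one of the two reductions. Let $e\in\R^N$ be a coordinate unit vector, and put
\[
V^*(N)=e\dn,\qquad V^*(T)=0_T\dn\quad(T\subset N),\qquad x^*=e/2.
\]
The core of $(N,V^*)$ is the segment from $0$ to $e$. Call $x^*$ {\em excluded} in $(N,V^*)$. If $U=N\cup\{k\}$ with $k\notin N$, also call $u\in C(U,W)$ excluded when $u_N=x^*$ and the reduced game of $(U,W)$ on $N$ at $u$ is $V^*$. Let $\si$ be the core with the excluded vectors removed.

This solution satisfies PO and IR. It is consistent, because a core vector that reduces to an excluded vector is itself excluded. For NEB, it is enough to show that a balanced game $(U,W)$ with $U=N\cup\{k\}$ and an excluded core vector $(x^*,t)$ also has a core vector that is not excluded. By Observation 1, this holds if
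\begin{equation}\label{eq:zero}
\text{some $u\in W(U)$ with $u_N=0$ is blocked by no proper coalition.}
\end{equation}
Indeed, there is then a core vector $u'$ with $u'_N=0$ or $u'_N\gg0$, and in neither case is $u'_N=x^*$.

Consider the strong secession reduction. Since $V^*(N)\ne(x^*)\dn$, we have $W(T)=V^*(T)$ for all coalitions $T\subseteq N$. Let $t'$ be the largest number such that $(0_T,t')\in W(T\cup\{k\})$ for some possibly empty $T\subset N$. It exists by closedness and C1. No proper coalition blocks $u=(0_N,t')$. For a maximizing $T$, the coalition $T\cup\{k\}$ and the singletons of $N\setminus T$ form a partition of $U$, and $u$ is feasible for each part. Balancedness gives $u\in W(U)$, so \eqref{eq:zero} holds.

Consider the max reduction, and let $H$ be the set $H^{(x^*,t)}(N,\{k\})$ in $(U,W)$. If $x^*\in H$, then $H=V^*(N)$, so $(e,t)\in W(U)$. Since $(e,t)\ge(x^*,t)$, this is a core vector, and it is not excluded. If $x^*\notin H$, then $W(N)=V^*(N)$ as before. The vector $u=(0_N,t)$ lies in $W(U)$ by comprehensiveness, and neither $N$ nor $\{k\}$ blocks it. If $T$ or $T\cup\{k\}$ blocked it for a coalition $T\subset N$, then \eqref{eq:int} would give $0_T\in\intr V^*(T)$, which is false. So \eqref{eq:zero} holds.

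(ii) Take the solution just constructed for the max reduction, with $|N|=2$. If $|U|=2$, CMC is vacuous. If $|U|=3$, a vector meeting the hypothesis of CMC is in the core by Lemma 1.1. It is not excluded, since its reduction to $N$ is not. So CMC holds.

(iii) Let $\Delta$ consist of the games $(N,V)\in\Gamma$ for which some $c\in\R^N$ satisfies
\[
V(T)\times\{c_{T'\setminus T}\}\subseteq V(T')\qquad\text{for all coalitions }T\subset T'\subset N.
\]
Totally balanced games lie in $\Delta$, with $c=b$. The class $\Delta$ is clearly closed under strong secession reduction.

It is also closed under max reduction at a core vector $x$. Let $T\subset T'\subset S$ and $Q\subseteq N\setminus S$. If $(y,x_Q)\in\intr V(T\cup Q)$, then $(y,c_{T'\setminus T}-\one,x_Q)\in\intr V(T'\cup Q)$. Taking closures and unions shows that $c_S-\one$ works for the reduced game.

So the solution equal to the core on $\Delta$ and empty elsewhere satisfies PO, IR, SSC and MC, and is non-empty on totally balanced games. It is not the core, because the game \eqref{eq:ex} lies outside $\Delta$: take $T=\{2\}$ and $T'=\{1,2\}$.
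\end{proof}

\section{Related consistency properties and their implications}

The max reduced game departs from the Davis--Maschler formula in two ways: hired players must gain, and the grand coalition may secede. Without these changes the axioms are incompatible.

\begin{res}{Observation 3}
If $|U|\ge3$, no solution on $\Gamma$ satisfies IR, NEB and consistency with respect to the Davis--Maschler reduced game.
\end{res}

\begin{proof}
Let $N=\{1,2,3\}$ and $V(\{1,2\})=V(\{1,3\})=(1,1)\dn$. Let $V(N)=(1,1,0)\dn\cup(1,0,1)\dn$, and let $V(S)=0_S\dn$ otherwise. Suppose $y$ is feasible for all members of a balanced family of proper coalitions. Then $y\le\one$. If $y_2$ and $y_3$ were both positive, both $\{1,2\}$ and $\{1,3\}$ would have weight one, which is impossible. So the game is balanced.

Take $x\in\si(N,V)$. By symmetry we may assume $x_3=0$. Since $x_1\le1$, we have $1\in E^x(\{3\},\{1\})$. Hence $x_{\{2,3\}}$ violates IR in the reduced game on $\{2,3\}$.
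\end{proof}

Next we keep the first change and omit the second.

\begin{df}
The {\bf plain max reduced game} $(S,\tilde V^x_S)$ has $\tilde V^x_S(T)=\hat V^x_S(T)$ for $T\subset S$, and $\tilde V^x_S(S)=H^x(S,N\setminus S)\cup x_S\dn$.
\end{df}

\ax{8}{Plain Max Consistency} (PMC): MC with $\tilde V^x_S$ in place of $\hat V^x_S$.

\medskip
We shall combine this with the continuity axiom of Bhattacharya (2022).

\ax{9}{Weak Continuity} (WC): let the games $(N,V^r)\in\Gamma$ agree with $(N,V)$ on proper coalitions, and let $V^r(N)\to V(N)$ in the Hausdorff distance. If $x^r\in\si(N,V^r)$ and $x^r\to x$, then $x\in\si(N,V)$.

\begin{res}{Theorem 4}
Let $U$ be infinite. Among the solutions on $\Gamma$ satisfying IR, PMC and NEB, the smallest is $C^e$ and the largest is the core. The core is the only one of them that satisfies WC.
\end{res}

\begin{proof}
Observation 2, and the arguments for MC in Lemmas 1.1 and 1.2, apply to the plain reduction as well. So the core satisfies the three axioms and contains every solution that does. The solution $C^e$ satisfies IR, and it satisfies NEB by Scarf's theorem and Observation 1. It satisfies PMC because $\tilde V^x_S(S)\subseteq E^x(S,N\setminus S)$, so strong efficiency passes to reduced games.

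Let $\si$ satisfy the three axioms. It equals the core on one-player games. Let $|N|\ge2$ and $x\in C^e(N,V)$. In the spirit of Peleg (1985), we first enlarge $V(N)$ so that it blocks the competitors of $x$. Choose $L$ greater than $\sum_i(y_i-x_i)^+$ for all $y\in I(N,V)$, and put
\[
Z=V(N)\cup\Big\{y:\min_{i\in N}(y_i-x_i)\le0,\ \sum_{i\in N}(y_i-x_i)^+\le L\Big\}.
\]
Replacing $V(N)$ by $Z$ gives a game in $\Gamma$ with $x$ in its core. Strong efficiency of $x$ gives $I(N,V)\setminus\{x\}\subseteq\intr Z$. Apply Lemma 1.3 to this game and $x$, obtaining $(M,W)$ and $z$. Let $W'$ agree with $W$ on proper coalitions, and let $W'(M)=W(M)\cup P$, where
\[
P=\{y\in\R^M: y_N+(y_k^++y_l^+)\one\in V(N)\}.
\]
The set $P$ is closed and comprehensive, and its individually rational part is bounded by C1 for $V$. So $(M,W')$ is a balanced game in $\Gamma$.

Suppose $u\in P$ lies in $C(M,W')$. Then $u_N\in I(N,V)$ and $u_N\notin\intr Z$, so $u_N=x$. As $x\notin\intr V(N)$, we get $u_k,u_l\le0$. Hence $u\le z$ and $u\in W(M)$. Thus $C(M,W')\subseteq W(M)$, and Lemma 1.3(b) and NEB give $\si(M,W')=\{z\}$.

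By Lemma 1.3(c), $(y,0,0)$ is interior to $W'(M)$ if and only if it is interior to $P$, that is, if and only if $y\in\intr V(N)$. So $H^z(N,\{k,l\})=V(N)$ in $(M,W')$. Together with (a) and (c), this shows that the plain max reduced game of $W'$ on $N$ at $z$ is $V$. By PMC, $x\in\si(N,V)$.

The core satisfies WC. Indeed, the limit $x$ is feasible, and no proper coalition blocks it. If $x+2\epsilon\one\in V(N)$ for some $\epsilon>0$, then for large $r$ we have $x+\epsilon\one\in V^r(N)$ and $x+\epsilon\one\gg x^r$, a contradiction.

Finally, suppose $\si$ also satisfies WC, and let $x\in C(N,V)$ with $|N|\ge2$. We use the perturbation of Bhattacharya (2022): obtain $V^\epsilon$ by replacing $V(N)$ with $V(N)\cup(x+\epsilon\one)\dn$. Then $x+\epsilon\one\in C^e(N,V^\epsilon)\subseteq\si(N,V^\epsilon)$. Letting $\epsilon\downarrow0$ gives $x\in\si(N,V)$.
\end{proof}

The game $V^*$ of Theorem 3 shows that $C^e$ differs from the core. So without the secession clause, three axioms would not suffice.

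Lemma 1.3 also yields a version of the theorem of Tadenuma (1992). Let $\Gamma^*\subseteq\Gamma$ be the class of games in which $\{y\in V(S): y\ge a\}$ is bounded for every $S$ and every $a\in\R^S$. It contains all transferable utility games and all games generated by finitely many outcomes.

\begin{df}
The {\bf complement reduced game} on $S\subset N$ at $x\in V(N)$ gives $\hat V^x_S(S)$ to $S$. To a coalition $T\subset S$ it gives $H^x(T,N\setminus S)$ if this set is non-empty, and $V(T)$ otherwise.
\end{df}

Moulin's reduced game gives $E^x(T,N\setminus S)$ to every $T\subseteq S$. Under C2 the two agree whenever these sets are non-empty.

\ax{10}{Complement Consistency} (CC): MC with the complement reduced game in place of the max reduced game.

\begin{res}{Theorem 5}
Let $U$ be infinite. The core is the only solution on $\Gamma^*$ that satisfies IR, CC and NEB on that class.
\end{res}

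\begin{proof}
The class $\Gamma^*$ is closed under complement reduction. The core satisfies CC by \eqref{eq:int}, as in Lemma 1.1.

Let $\si$ satisfy the axioms, and suppose $R$ blocks $x\in\si(N,V)$. By IR, $|R|\ge2$. The case $R=N$ is excluded by a reduction to one player, as in Lemma 1.2. Otherwise take $i\in R$ and $S=\{i\}\cup(N\setminus R)$. Then $\{i\}\subset S\subset N$ and $x_i\in\intr H^x(\{i\},N\setminus S)$, contrary to CC and IR. So $\si$ is contained in the core, with equality for one-player games.

Now let $|N|\ge2$ and $x\in C(N,V)$. The game $(M,W)$ constructed in Lemma 1.3 lies in $\Gamma^*$: the condition is immediate for proper coalitions, and follows for $M$ because balanced families cover $M$. By NEB and (b), $\si(M,W)=\{z\}$. By (a) and (c), the complement reduced game on $N$ at $z$ is $V$. Hence $x\in\si(N,V)$.
\end{proof}

\section{A concluding remark}

Games with level boundaries are usually treated as an obstacle to axiomatization. Theorem 1(ii) depends on them: it becomes false if the domain is restricted to non-levelled games.

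To see this, say that $i$ can do without $j$ at $x$ if $x_R\in V(R)$ for some $R$ containing $i$ but not $j$. The {\em partnered core} consists of the core vectors at which this relation is symmetric. Reny and Wooders (1996) proved that it is non-empty for balanced games. Davis--Maschler reduction leaves the relation among the remaining players unchanged. Hence, on non-levelled games, the partnered core satisfies IR, MC and NEB. Yet it omits the core vector $(1,0)$ of the game in which two players divide one unit and get nothing alone. Thus it is the larger domain that allows non-emptiness on balanced games to determine the whole core.

\section*{References}

\begin{description}

\item Arribillaga, R. P. (2016). ``Axiomatizing core extensions on NTU games''. {\em International Journal of Game Theory}, {\bf 45}, 585--600.

\item Bhattacharya, A. (2022). ``A look back at the core of games in characteristic function form: some new axiomatization results''. arXiv:2208.01690.

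\item Davis, M. and M. Maschler (1965). ``The kernel of a cooperative game''. {\em Naval Research Logistics Quarterly}, {\bf 12}, 223--259.

\item Gonzalez, S. and A. Lardon (2018). ``Axiomatic foundations of a unifying core''. Working paper, halshs-01872098.

\item Hwang, Y.-A. (2013). ``On the core: complement-reduced game and max-reduced game''. {\em International Journal of Game Theory}, {\bf 42}, 339--355.

\item Hwang, Y.-A. and P. Sudh\"olter (2001). ``Axiomatizations of the core on the universal domain and other natural domains''. {\em International Journal of Game Theory}, {\bf 29}, 597--623.

\item Keiding, H. (1986). ``An axiomatization of the core of a cooperative game''. {\em Economics Letters}, {\bf 20}, 111--115.

\item Llerena, F. and C. Rafels (2007). ``Convex decomposition of games and axiomatizations of the core and the D-core''. {\em International Journal of Game Theory}, {\bf 35}, 603--615.

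\item Moulin, H. (1985). ``The separability axiom and equal-sharing methods''. {\em Journal of Economic Theory}, {\bf 36}, 120--148.

\item Nagahisa, R. and T. Yamato (1992). ``A simple axiomatization of the core of cooperative games with a variable number of players''. Working Paper No. 138, Department of Economics, Toyama University.

\item Peleg, B. (1985). ``An axiomatization of the core of cooperative games without side payments''. {\em Journal of Mathematical Economics}, {\bf 14}, 203--214.

\item Reny, P. J. and M. H. Wooders (1996). ``The partnered core of a game without side payments''. {\em Journal of Economic Theory}, {\bf 70}, 298--311.

\item Scarf, H. (1967). ``The core of an $N$ person game''. {\em Econometrica}, {\bf 35}, 50--69.

\item Tadenuma, K. (1992). ``Reduced games, consistency, and the core''. {\em International Journal of Game Theory}, {\bf 20}, 325--334.

\end{description}

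\end{document}
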